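\documentclass{article}
\usepackage{a4wide,amsfonts,amssymb,amsmath,times,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\xx}{\mathcal X}
\newcommand{\FF}{\mathbb F_2}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\proba}{\mathrm{Pr}_{[m,n]}}
\newcommand{\mult}{\operatorname{mult}}

\title{Counting $k$-Xor functions and their satisfying assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-Xor function is a Boolean function computed by a conjunction of clauses $l_1\oplus\cdots\oplus l_k$. For every fixed $k\ge3$ we give an explicit asymptotic equivalent for the number of such functions on $n$ variables. We show that almost all of them have $\Theta(n^k/\log n)$ satisfying assignments, and we determine the asymptotic law of this number, which is concentrated on two values. For $k\ge5$, almost every $k$-Xor function has an essentially unique set of clauses. This gives the exact probability that a random expression of any length computes it.

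\bigskip
{\bf Keywords: enumeration of Boolean functions, $k$-Xor expressions, satisfying assignments, sparse linear codes, asymptotics.}
\end{abstract}

\section{Introduction}

A system of Boolean constraints can be studied as an expression or through the function it computes. De Panafieu, Gardy, Gittenberger and Kuba~\cite{PGGK} took the second view for 2-Xor expressions. They described and counted the functions that arise, and expressed their probabilities through generating functions of multigraphs. They also proposed sorting functions by their number of satisfying assignments, while cautioning that most classical constraint types might resist such an analysis. Their description depends on the clauses being binary: a satisfiable 2-Xor function is a signed partition of the variables.

For $k\ge3$, random $k$-Xor \emph{expressions} are well understood. Their satisfiability threshold is known~\cite{DM,PS}, and so is their asymptotic rank~\cite{CEGHR}. These results say little about the set of $k$-Xor \emph{functions}, because the number of expressions varies widely from one function to another. Choosing a basis of clauses bounds the size of this set by $n^{(k-1)n}e^{O(n)}$. We know of no earlier asymptotic formula for any $k\ge3$.

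For disjunctive clauses the corresponding question was raised by Bollob\'as, Brightwell and Leader~\cite{BBL}. It was solved for $k=2$ by Allen~\cite{Allen}, for $k=3$ by Ilinca and Kahn~\cite{IK}, and in general by Balogh, Dong, Lidick\'y, Mani and Zhao~\cite{DMZ,BDLMZ}: almost all $k$-Sat functions are monotone once some variables are negated. The Xor question is also a question in coding theory, where it amounts to counting the low-density parity-check codes themselves, and not their matrices. Lattices of subspaces spanned by vectors of small weight go back to Dowling~\cite{Dowling}. See Ravagnani~\cite{Rav} for results on their characteristic polynomials.

We solve the Xor problem for every fixed $k\ge3$. The number of functions is asymptotic to
\[
 \frac{a_k}{\sqrt n}\,\bigl(b_kn^{k-1}\bigr)^n\sum_{d\ge0}\Bigl(\frac{c_k}{n^{k-1}}\Bigr)^d\exp\Bigl(-\frac{c'_kn^k}{2^d}\Bigr),
\]
with explicit positive constants, and almost every function has $\Theta(n^k/\log n)$ satisfying assignments. This order comes from a balance between two effects. A function with $2^d$ satisfying assignments is given by $n-d$ independent clauses, so increasing $d$ by one divides the number of descriptions by about $n^{k-1}$. But each of the other $\Theta(n^k)$ clauses is implied by accident with probability of order $2^{-d}$, and functions that imply such clauses have many descriptions each. The balance is reached when the expected number of accidents is of order $\log n$.

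We therefore need the probability that no accident occurs, which is polynomially small, with relative error $o(1)$. We obtain it by finding, inside a typical description, chains of clauses that act as single long clauses. They make the space of solutions behave like a uniformly random subspace of a larger space, whose structure we control.

Section~\ref{sec:model} states the main results and reduces them to an expectation in a model of random arrays. Section~\ref{sec:arrays} studies these arrays, and Section~\ref{sec:implied} computes the expectation. Section~\ref{sec:explicit} completes the proofs and gives some consequences. Section~\ref{sec:discussion} lists open questions.

\section{Boolean Expressions and Functions and their Relations to Arrays}\label{sec:model}

Throughout, $k\ge3$ is fixed, $n\to\infty$ and $L=\log n$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

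\subsection{$k$-Xor Expressions and Boolean Functions}

\begin{definition}
A $k$-Xor expression on $x_1,\dots,x_n$ is a finite sequence of clauses $l_1\oplus\cdots\oplus l_k$, read as a conjunction. As in~\cite{PGGK}, the literals of a clause are ordered and may repeat. The set of functions computed by these expressions is $\xx_{n,k}$. The proportion of the $(2n)^{km}$ expressions with $m$ clauses that compute $f$ is $\proba(f)$.
\end{definition}

A \emph{row} is a $k$-tuple of variables, and its $k$ positions are its \emph{slots}. Its \emph{word} is the sum in $\FF^n$ of the corresponding unit vectors. The words are thus the vectors of weight $k,k-2,k-4,\dots$. A \emph{flat} is a subspace of $\FF^n$ spanned by words.

A clause is an equation $\langle u,x\rangle=0$ or $\langle u,x\rangle=1$, where $u$ is a word. Hence the satisfiable functions of $\xx_{n,k}$ are the indicators of the cosets of $V^\perp$, where $V$ is a flat. A flat of dimension $n-d$ gives $2^{n-d}$ functions, each with $2^d$ satisfying assignments.

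\subsection{The Sets $\xx_{n,k}$}

Let $\psi(z)=e^z-1-z$, let $\zeta>0$ solve $\zeta\psi'(\zeta)=k\psi(\zeta)$, and put
\[
 y=\zeta/k,\qquad \rho=(k-1)(1-y),\qquad \Lambda(s)=\psi(\zeta s)/\psi(\zeta).
\]
From $\psi'(z)=\psi(z)+z$ we get
\begin{equation}\label{eq:id}
 1-y=\frac{\zeta}{e^\zeta-1},\quad \frac{\zeta^2}{\psi(\zeta)}=k(1-y),\quad e^\zeta=\frac{k-\rho}{1-y},\quad \Lambda'(s)=k\bigl(y\Lambda(s)+(1-y)s\bigr).
\end{equation}
The law with generating function $\Lambda$ has mean $k$ and variance $k(1-\rho)$, so $0<\rho<1$. Both $\zeta$ and $y$ increase with $k$. For $k=3$ we have $y=0.71637\ldots$ and $\rho=0.56724\ldots$.

Let $\varepsilon=1$ if $k$ is even and $\varepsilon=0$ if $k$ is odd, and set
\[
 \Theta_n=\Bigl(\frac{2e^y\,n^{k-1}}{(k-1)!\,(k-\rho)}\Bigr)^n,\quad
 \xi=\frac{k!\,y}{2n^{k-1}},\quad
 \lambda_d=\frac{n^k}{k!\,2^{d-\varepsilon}},\quad
 W_d=\xi^de^{-\lambda_d},\quad W=\sum_{d\ge0}W_d .
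\]
Finally, let
\[
 \nu=\begin{cases}
 \binom k2-\rho&\text{if }k\ge5,\\[2pt]
 30-5\rho+\frac23\rho^2&\text{if }k=4,\\[2pt]
 39-\frac{35}2\rho+5\rho^2-\frac14\rho^3-2\int_0^{1/2}\mu(t)\,dt&\text{if }k=3,
 \end{cases}
\]
where, with $\eta=(e^{\zeta t}-1)/(e^\zeta-1)$,
\begin{equation}\label{eq:mu}
 \mu(t)=e^{2\rho(t-1)}\Bigl(\bigl(9-6\rho+\tfrac34\rho^2\bigr)\eta^2+\bigl(3\rho-\tfrac12\rho^2\bigr)\eta+\tfrac14\rho^2\Bigr).
\end{equation}

\begin{theorem}\label{th:count}
For every fixed $k\ge3$,
\[
 |\xx_{n,k}|\sim e^{-\nu}\sqrt{\frac{1-\rho}{2\pi yn}}\;\Theta_n\,W .
\]
\end{theorem}

\begin{theorem}\label{th:typical}
Fix $k\ge3$ and draw $f$ uniformly among the satisfiable functions of $\xx_{n,k}$. Let $2^{d(f)}$ be its number of satisfying assignments.
\begin{enumerate}
\item We have $\sum_d|\PP(d(f)=d)-W_d/W|\to0$. In particular $d(f)$ is concentrated on two consecutive values, and for every $\delta>0$, with probability $1-o(1)$,
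\[
 \frac12-\delta\le 2^{d(f)}\cdot\frac{k!\,(k-1)\log n}{2^\varepsilon n^k}\le1+\delta .
\]
\item With probability $1-o(1)$, every non-tautological clause implied by $f$ has $k$ distinct variables. If $k\ge5$, then with probability $1-o(1)$ there are exactly $n-d(f)$ such clauses, up to equivalence. If $k\in\{3,4\}$, the excess over $n-d(f)$ is bounded in probability.
\end{enumerate}
\end{theorem}

\subsection{Functions as Weighted Arrays}

An \emph{array} $B$ is a finite family of rows. The span of their words is $V(B)$, and the \emph{solutions} of $B$ are the vectors of $V(B)^\perp$. The array is \emph{independent} if the words of its rows are linearly independent. We view it as a bipartite multigraph on its variables and rows, with one edge per slot. Distances and balls refer to this multigraph. A \emph{$j$-cycle} is a cycle through $j$ rows, so a $1$-cycle is a variable repeated within a row.

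Let $k!\,\mult(u)$ be the number of rows with word $u$. Then $\mult(u)=1$ if $u$ has weight $k$, and $\mult(u)\ge cn$ for the other words. For an independent array put
\[
 \omega(B)=\Bigl(\sum_{\mathcal B}\prod_{u\in\mathcal B}\mult(u)\Bigr)^{-1}\le 1,
\]
where $\mathcal B$ runs over the bases of $V(B)$ made of words. For a dependent array put $\omega(B)=0$. The sum of $k!^{-|B|}\omega(B)$ over the sets of rows spanning a given flat is $1$. Therefore
\begin{equation}\label{eq:sum}
 |\xx_{n,k}|-1=\sum_B(2/k!)^{|B|}\,\omega(B),
\end{equation}
where $B$ runs over the independent sets of rows.

Given such a set, repeatedly delete a row containing a variable that occupies only one remaining slot, and call that variable the \emph{head} of the row. What is left is the \emph{core}, which does not depend on the choices made. It has $N$ variables, each in at least two core slots, and $M=N-d$ rows with $d\ge0$. Let $\ell$ be the number of \emph{free} variables, those which are neither heads nor in the core. The triple $(N,d,\ell)$ is the \emph{type} of $B$.

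\begin{definition}
The random array of type $(N,d,\ell)$ is built as follows. Split the variables at random into $N$ core variables, $\ell$ free variables, and heads. Fill $M=N-d$ rows with core variables, uniformly subject to each of them appearing at least twice. Give each head one further row, with the head in a uniform slot. Fill the other $k-1$ slots of this row, the \emph{arguments}, with independent uniform variables.

Draw an arc from each head to each of its arguments. The array is \emph{acyclic} if this digraph is. We set $\omega^*=\omega$ on acyclic arrays and $\omega^*=0$ on the others.
\end{definition}

Deleting rows as above always produces an acyclic digraph. Conversely, the core of an acyclic array is the prescribed one. If $\ell=0$, the heads are determined by the set of rows, since the incidence matrix between deleted rows and non-core variables is square and triangular. So the type $(N,d,\ell)$ contributes at most $A(N,d,\ell)\,\EE\,\omega^*$ to~\eqref{eq:sum}, with equality if $\ell=0$, where
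\[
 A(N,d,\ell)=2^{n-d-\ell}\binom nN\binom{n-N}{\ell}\,\frac{(kM)!\,[z^{kM}]\psi(z)^N}{M!\,k!^M}\,\Bigl(\frac{n^{k-1}}{(k-1)!}\Bigr)^{n-N-\ell}.
\]

\subsection{The Dominant Range}

Call a type \emph{central} if $|N-yn|\le n^{3/5}$ and $d,\ell\le L^3$.

\begin{proposition}\label{prop:central}
The non-central types contribute $O(e^{-L^3}\Theta_n)$ to~\eqref{eq:sum}. We always have $A(N,d,\ell)\le(C/n)^\ell A(N,d,0)$. Uniformly for $d\le L^3$,
\[
 \sum_{|N-yn|\le n^{3/5}}A(N,d,0)\sim\frac{\Theta_n\,\xi^d}{(1-\rho)\sqrt{2\pi yn}} .
\]
\end{proposition}

\begin{proof}
The bound in $\ell$ is immediate, as $k\ge3$. Put
\[
 G(a)=(k-2)a\log a-(1-a)\log(1-a),\qquad F(a)=G(a)-a\log\bigl(e^{k-1}y^{k-2}(1-y)\bigr).
\]
Using~\eqref{eq:id} we find
\[
 F'(a)=\log\frac{a^{k-2}(1-a)}{y^{k-2}(1-y)},\qquad F''(y)=-\frac{1-\rho}{y(1-y)},\qquad e^{F(y)}=\frac{e^y}{k-\rho}.
\]
For central types, Stirling's formula and the local limit theorem for $\Lambda$ give
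\[
 A(N,d,0)\sim\frac{\Theta_n\,\xi^d\,e^{n(F(N/n)-F(y))}}{2\pi ny\sqrt{(1-y)(1-\rho)}},
\]
and summing over $N$ gives the last assertion. The bound $[z^{kM}]\psi^N\le\psi(\zeta)^N\zeta^{-kM}$ gives $A(N,d,0)\le C^n\Theta_n$ for all types. Since $M\ge2N/k$, it also gives
\begin{equation}\label{eq:Aup}
 A(N,d,0)\le C\,(C/n)^d\,e^{n(F(N/n)-F(y))}\,\Theta_n\qquad(N\ge n/10).
\end{equation}

Let $a_0=1/5$ if $k=3$ and $a_0=1/2$ otherwise. We claim that
\begin{equation}\label{eq:a0}
 G(a_0)/(1-a_0)<F(y).
\end{equation}
For $k=3$ the two sides are $-0.179\ldots$ and $-0.172\ldots$. For $k\ge4$ the claim reads $2^{3-k}<e^y/(k-\rho)$, which holds because $e^y>2$.

The function $F$ decreases, then increases up to $y$, then decreases. Also $F(a_0)=G(a_0)+a_0F(1)<F(y)$. So $y$ is the only maximum point of $F$ on $[a_0-\delta,1]$ for some small $\delta>0$. A type with $N+\ell>a_0n$ has $\ell\ge\delta n$ or $N\ge(a_0-\delta)n$. By the bounds above, the sum of $A$ over these types is $O(n\Theta_n)$, and the non-central ones give $O(e^{-L^3}\Theta_n)$.

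For the types with $N+\ell\le a_0n$ we use a recursion. Let $\Sigma_n$ be the sum~\eqref{eq:sum} with $\omega$ replaced by $1$, and let $n'=\lfloor a_0n\rfloor$. Stopping after $n-n'$ deletions leaves an independent set of rows on $n'$ variables. These types therefore contribute to $\Sigma_n$ at most
\[
 \binom n{n'}\Bigl(\frac{2n^{k-1}}{(k-1)!}\Bigr)^{n-n'}\Sigma_{n'}
 =e^{n(G(a_0)-(1-a_0)F(y))+o(n)}\,\Theta_n\,\frac{\Sigma_{n'}}{\Theta_{n'}} .
\]
By~\eqref{eq:a0}, $\Sigma_n/\Theta_n\le Cn+e^{-cn}\Sigma_{n'}/\Theta_{n'}$ for large $n$. Hence $\Sigma_n=O(n\Theta_n)$, and these types contribute $O(e^{-cn}\Theta_n)$.
\end{proof}

\section{Asymptotics for Random Arrays}\label{sec:arrays}

Set $D=\lfloor n^{1/10}\rfloor$ and $R=\lfloor\sqrt L\rfloor$. In this section $B$ is a random array on $n-O(D)$ of the $n$ variables, with $N=yn+O(n^{3/5})$, $d\le2D$ and $\ell\le L^3$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(e^{-L^3})$.

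\subsection{Local Structure}

The \emph{degree} of a core variable is its number of core slots. A variable is \emph{plain} if its ball of radius $R$ has no cycle, and \emph{tame} if this ball has at most one cycle. An array is tame if all its variables are.

\begin{lemma}\label{lem:local}
The array is tame with probability at least $1-n^{-1+o(1)}$. The following hold w.o.p.
\begin{itemize}
\item[(a)] Every variable has at most $L^4$ slots, and at most $L^4$ ancestors and descendants in the digraph.
\item[(b)] For each $j$, there are $N[s^j]\Lambda(s)+O(n^{3/5})$ core variables of degree $j$. Among those of degree $2$, a fraction $e^{-\rho}+O(n^{-2/5})$ are not arguments.
\item[(c)] All but $n^{2/3}$ variables are plain.
\end{itemize}
\end{lemma}

\begin{proof}
The degrees are independent variables of law $\Lambda$, conditioned on having sum $kM$. This event has probability at least $cn^{-1/2}$. The arguments are independent of each other and of the core. Chernoff's bound and the bounded differences inequality give (b) and the bound on slots. The explorations of ancestors and of descendants are dominated by Galton--Watson processes with mean $\rho+o(1)<1$ and exponential tails. They reach size $L^4$ with probability at most $e^{-cL^4}$.

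Now condition on the numbers of core slots and argument slots of each variable, assumed at most $L^4$. The array is given by two independent uniform bijections between slots and half-edges, one for the core and one for the arguments. A ball of radius $R$ has $L^{O(R)}=n^{o(1)}$ vertices. Explore it, visiting each head together with its row. Each step closes a cycle with probability at most $n^{-1+o(1)}$. So a variable is not plain with probability at most $n^{-1+o(1)}$, and not tame with probability at most $n^{-2+o(1)}$.

If a transposition changes a function of the bijections by at most $b$, that function deviates from its mean by $t$ with probability at most $2\exp(-ct^2/(nb^2))$; see~\cite{McD}. For the number of plain variables $b=n^{o(1)}$, which gives (c).
\end{proof}

\subsection{Solutions and Sums of Rows}

Put $k'=k/(k-1)$. For $s\in[0,1]$ and $\gamma=(1-s)/(1+s)$, define
\[
 \Phi(s)=\Bigl(\frac{(1+s)^{k'}+(1-s)^{k'}}2\Bigr)^{k-1}=\frac{2\,(1+\gamma^{k'})^{k-1}}{(1+\gamma)^k}.
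\]
Since $1<k'<2$, this is a series in $s^2$ with nonnegative coefficients. As $\Phi(1)=2$, we get $1+k's^2/2\le\Phi(s)\le1+s^2$.

\begin{lemma}\label{lem:ineq}
For $s\in[0,1]$ we have $\Phi(s)-1-\Lambda(s)\ge c\,s^2(1-s)^{k'}$.
\end{lemma}

\begin{proof}
Near $0$ we have $\Lambda(s)\sim\rho k's^2/2$, and $\rho<1$. Near $1$ the terms of order $0$ and $1$ cancel, and $\Phi$ has a positive term of order $(1-s)^{k'}$. It remains to prove that $\Phi>1+\Lambda$ on $(0,1)$.

Let $k=3$. The law with generating function $\Lambda(s)/s^2$ has mean $1$ and second factorial moment $3(1-\rho)<3/2$. So $\Lambda(s)\le s^3+\frac34s^2(1-s)^2$. On the other hand $2\Phi(s)=1+3s^2+(1-s^2)^{3/2}$, whence
\[
 \Phi(s)-1-s^3=\frac{(1-s)^2}2\Bigl(\frac{(1+s)^2}{\sqrt{1-s^2}}-1-2s\Bigr)>\frac34s^2(1-s)^2 .
\]

Let $k\ge4$. By~\eqref{eq:id} we have $\Lambda'\ge k\Lambda$, so $\Lambda(s)\le e^{-k(1-s)}$. As $\Lambda(s)/s^2$ increases, for $s\le1-1/k$ it is at most $k'^2/e<k'/2$. For $s>1-1/k$ put $h=(1-s)/2$, so that $\gamma=h/(1-h)<1/(2k-1)$. Then $1+\Lambda(s)\le2e^{-kh}\cosh(kh)$, and
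\begin{align*}
 \log\frac{\Phi(s)}{1+\Lambda(s)}&\ge(k-1)\log(1+\gamma^{k'})+k\bigl(h+\log(1-h)\bigr)-\frac{k^2h^2}2\\
 &\ge(1-h)\Bigl((k-1)\gamma^{k'}-\frac{k(k+1)}2\gamma^2\Bigr).
\end{align*}
This is positive, because $\gamma^{k'-2}>(2k-1)^{1-1/(k-1)}>\frac{2k-1}2\ge\frac{k(k+1)}{2(k-1)}$.
\end{proof}

A \emph{core solution} is a vector of $\FF^N$ orthogonal to the core rows. It is \emph{short} if its weight is at most $L^4$, and \emph{balanced} if its weight is within $\frac12Nn^{-1/4}$ of $N/2$. First moment computations on the core are the basis of~\cite{DM,PS}. We need the following form, with very small failure probabilities.

\begin{lemma}\label{lem:global}
Suppose that $D\le d\le2D$. The following hold w.o.p.
\begin{itemize}
\item[(a)] Every core solution is short, balanced, or, if $k$ is even, the complement of a short one.
\item[(b)] If $B$ is acyclic, every set of rows whose sum has weight at most $L^5$ has at most $L^{12}$ elements.
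\end{itemize}
A short solution of weight at least $j$ exists with probability $O(e^{-cj}+e^{-L^3})$.
\end{lemma}

\begin{proof}
Condition on degrees as in Lemma~\ref{lem:local}, and let $\hat\Lambda(s)=N^{-1}\sum_vs^{\deg v}$. The difference $\hat\Lambda-\Lambda$ has a double zero at $0$ and a zero at $1$ with derivative $-kd/N$. Its second derivative is $O(n^{-1/3})$ on $[0,1]$. Hence
\[
 |\hat\Lambda(s)-\Lambda(s)|\le Cs^2\bigl(n^{-1/3}(1-s)^2+(1-s)d/N\bigr).
\]
Lemma~\ref{lem:ineq} absorbs the first term, and it absorbs the second up to $O(d^2/N^2)$. Thus
\begin{equation}\label{eq:Pi}
 \Pi(s):=\prod_v(1+s^{\deg v})\le(1+\hat\Lambda(s))^N\le2\,\Phi(s)^Ne^{-cNs^2(1-s)^{k'}} .
\end{equation}

(a) Let $P(\tau)=((1+\tau)^k+(1-\tau)^k)/2$. The expected number of core solutions whose support has $j$ half-edges is
\[
 [s^j]\Pi(s)\,[\tau^j]P(\tau)^M\Big/\binom{kM}j .
\]
Let $1\le j\le kM/2$. Tie $\tau$ to $s$ by $(1-\tau)/(1+\tau)=\gamma^{1/(k-1)}$. Then $\tau\le s$ and $P(\tau)/(1+s\tau)^k=1/\Phi(s)$. Choose $s$ so that $s\tau=j/(kM-j)$. Then $\binom{kM}j(s\tau)^j\ge c(1+s\tau)^{kM}/\sqrt j$, and the expectation is at most
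\[
 C\sqrt j\;\Pi(s)\Phi(s)^{-M}\le C\sqrt j\;\Phi(s)^de^{-cNs^2(1-s)^{k'}} .
\]
If $s\le1/2$ this is $O(e^{-cj})$, because $\Phi(s)^d\le e^{ds^2}$ and $Ns^2\ge j/k$. If $1/2\le s\le1-n^{-1/3}$ it is $O(e^{-c\sqrt n})$.

Let $s>1-n^{-1/3}$. Under the product measure obtained by normalizing $\Pi(s)$, each coordinate equals $1$ with probability $1/2+O(L^4n^{-1/3})$. By Hoeffding's inequality, the unbalanced vectors account for a fraction $O(e^{-c\sqrt n})$ of $\Pi(s)$. So the expected number of unbalanced solutions is again $O(e^{-c\sqrt n})$.

For $j>kM/2$ consider the complement. If $k$ is even, it is a solution. If $k$ is odd, it meets every row in an odd number of slots. Then $P$ is replaced by the smaller function $((1+\tau)^k-(1-\tau)^k)/2$, and the complement has at least $M$ half-edges, so the same bounds apply. This proves (a) and the last assertion.

(b) Fix $z\in\FF^N$ and $1\le t\le M/2$, and choose $s$ so that $\gamma^{k'}=t/(M-t)$. The slots of $t$ given rows receive a uniform set of $kt$ half-edges. The sum of the rows is $z$ when this set has a prescribed parity at each variable. So the expected number of sets of $t$ core rows with sum $z$ is at most
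\begin{align*}
 \frac{\binom Mt}{\binom{kM}{kt}\gamma^{kt}}\prod_v\frac{(1+\gamma)^{\deg v}+(1-\gamma)^{\deg v}}2
 &\le n\,\frac{(1+\gamma)^{kM}\,\Pi(s)}{2^N(1+\gamma^{k'})^{(k-1)M}}\\
 &\le2n\Bigl(\frac{\Phi(s)}2\Bigr)^de^{-cNs^2(1-s)^{k'}} .
\end{align*}
This is at most $2ne^{-ct}$ if $s\ge1/2$, since $1-s\ge\gamma$. Otherwise it is at most $2n(5/8)^D$.

If more than $M/2$ rows have a sum $z$ of weight $O(L^9)$, the other core rows have a sum determined by $z$. This sum has weight at least $cn$, because of the variables of odd degree. So we can apply the bound to these other rows, with $t\ge cn$. A union bound over $e^{O(L^{10})}$ vectors $z$ shows that w.o.p.\ any set of core rows whose sum has weight at most $2kL^9$ has at most $L^{11}$ elements.

Finally let $T$ be a set of rows of an acyclic array, with sum $z$ of weight at most $L^5$. The head of a row of $T$ lies in the support of $z$ or is an argument of another row of $T$. So it belongs to that support or descends from it. Hence $T$ has at most $L^9+L^5$ rows outside the core, and the previous bound applies to its core rows.
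\end{proof}

From now on $D\le d\le2D$ in this section. Call $B$ \emph{regular} if it is acyclic and satisfies (a)--(c) of Lemma~\ref{lem:local} and (a), (b) of Lemma~\ref{lem:global}. We identify a vector with its support.

\begin{lemma}\label{lem:growth}
Let $B$ be regular, and let $z,z'$ be vectors of total weight at most $L^5$.
\begin{itemize}
\item[(a)] If the variables of $z$ are tame and at distance more than $R$ from those of $z'$, and $z+z'\in V(B)$, then $z\in V(B)$.
\item[(b)] If $z\in V(B)$ and $v\in z$ is plain, at least two other variables of $z$ are within distance $R$ of $v$.
\item[(c)] If $B$ is tame, it is independent. If it also has no $1$-cycle, the nonzero words in $V(B)$ are those of its rows together with the following ones.
\begin{itemize}
\item For $k\ge5$: none.
\item For $k=4$: the sum of the rows of each $2$-cycle.
\item For $k=3$: the sum of the rows of each $3$-cycle; and, for each $2$-cycle with rows $\{v_1,v_2,v\}$ and $\{v_1,v_2,v'\}$, the sum of these two rows and any other row containing $v$ or $v'$.
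\end{itemize}
\end{itemize}
\end{lemma}

\begin{proof}
Let $T$ be a set of rows whose sum has weight at most $L^5$. Call the variables of this sum \emph{odd}, and let $B[T]$ be the subgraph formed by $T$ and its variables. Put $R_0=\lceil50\log L\rceil=o(R)$. We claim that the ball of radius $R_0$ in $B[T]$ around any row $b\in T$ satisfies
\begin{equation}\label{eq:growth}
 2\cdot(\text{number of independent cycles})+(\text{number of odd variables})\ge3 .
\end{equation}
Suppose not, and take a breadth-first tree of the ball. Since $b$ has at least three slots, some branch at $b$ contains no odd variable and no end of a non-tree edge. Until depth $R_0$, each variable of this branch has a child and each row has at least two. So $|T|\ge2^{R_0/2-2}>L^{12}$, contrary to regularity.

(a) Let $T$ have sum $z+z'$. A path from $z$ to $z'$ in $B[T]$ would contain a row whose distance to $z$ in $B$ is within $1$ of $R/2$. This row would violate~\eqref{eq:growth}. So the components of $B[T]$ that meet $z$ have sum $z$.

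(b) Apply~\eqref{eq:growth} to a row of $T$ containing $v$.

(c) By~\eqref{eq:growth}, every row of $T$ is within distance $R_0$ of an odd variable in $B[T]$. This proves independence. If the sum has weight at most $k$, it also shows that each component of $B[T]$ has diameter $O(R_0)$, and therefore has $i\le1$ cycles. A component with $t$ rows has at least $(k-2)t+2-2i$ variables that occupy only one of its slots, and these are odd. Without $1$-cycles this number exceeds $k/2$, so $B[T]$ is connected. If $t\ge2$, then $i=1$ and $t\le k/(k-2)$. The cases that give weight $k,k-2,\dots$ are those listed.
\end{proof}

\subsection{The Contribution of Short Cycles}

Call $B$ \emph{clean} if $\ell=0$ and $B$ is regular, tame, and without nonzero short solution.

\begin{lemma}\label{lem:cycles}
If $\ell=0$, then $\EE[\omega(B);\,B\text{ clean}]\to(1-\rho)^{3/2}e^{-\nu}$.
\end{lemma}

\begin{proof}
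There are three kinds of slots: core, head and argument. Start from a random slot of one kind. The limiting mean numbers of other slots of each kind, at its variable and in its row, are given respectively by
\[
 \mathbf V=\begin{pmatrix}k-\rho&0&\rho\\0&0&\rho\\ky&1-y&\rho\end{pmatrix},\qquad
 \mathbf R=\begin{pmatrix}k-1&0&0\\0&0&k-1\\0&1&k-2\end{pmatrix}.
\]
The expected number of $j$-cycles tends to $\operatorname{tr}\bigl((\mathbf{VR})^j\bigr)/2j$. The eigenvalues of $\mathbf{VR}$ are $\rho$ and the roots of $x^2-k(k-1)x+(k-1)\rho(k-\rho)$.

Classify the cycles of bounded length by the kinds of their slots and by the slot counts of the variables in their rows. In joint factorial moments, disjoint cycles factorize in the limit and overlapping ones contribute $o(1)$. So the counts converge to independent Poisson variables, as usual in configuration models~\cite{Bol}.

Two classes of cycles are incompatible with being clean. Directed $j$-cycles have limiting mean $\rho^j/j$. Core $j$-cycles whose variables all have degree $2$ give short solutions, and have limiting mean $\rho^j/2j$. Conversely, a solution of bounded weight spans a subgraph of the core with minimum degree at least $2$. In a tame array this is a union of cycles of the second class. Long directed cycles are negligible by the first moment bound $(\rho+o(1))^j$, and short solutions of large weight by Lemma~\ref{lem:global}. Hence $\PP(B\text{ clean})\to(1-\rho)^{3/2}$.

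The remaining $j$-cycles have limiting mean $\mu_j=\bigl(\operatorname{tr}\bigl((\mathbf{VR})^j\bigr)-3\rho^j\bigr)/2j$. In particular $\mu_1=\binom k2-\rho$. A $1$-cycle forces $\omega=O(1/n)$. Without $1$-cycles, Lemma~\ref{lem:growth}(c) determines $\omega$, and distinct cycles contribute separate factors because they are far apart. For $k\ge5$ we get $\omega=1$, so $\nu=\mu_1$.

For $k=4$, each $2$-cycle gives three words of sum zero, and a factor $1/3$. Here $\mu_2=36-6\rho+\rho^2$, and $\nu=\mu_1+\frac23\mu_2$.

For $k=3$, we have $\mu_2=9-3\rho+\frac12\rho^2$ and $\mu_3=36-18\rho+6\rho^2-\frac13\rho^3$. Each $3$-cycle gives a factor $1/4$. Consider a $2$-cycle whose variables $v,v'$ lie in $j$ other rows. It gives $j+1$ pairs of words with difference $\{v,v'\}$. A basis contains one full pair and one word from every other pair, so the factor is
\[
 \frac1{(j+1)2^j}=2\int_0^{1/2}t^j\,dt .
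\]
The number of other slots at the variable of a head slot has limiting generating function $e^{\rho(t-1)}$. For a core or argument slot it is $e^{\rho(t-1)}\Lambda'(t)/k=e^{\rho(t-1)}\eta$, by~\eqref{eq:id}. The mean number of $2$-cycles in which both $v$ and $v'$ fill head slots is $\rho^2/4$. The mean number of head slots filled by $v$ or $v'$, over all $2$-cycles, is $6(1-y)=3\rho$. So the $2$-cycles, weighted by $t^j$, have total mean $\mu(t)$ as in~\eqref{eq:mu}. This gives $\nu=\mu_1+\mu_2+\frac34\mu_3-2\int_0^{1/2}\mu(t)\,dt$.
\end{proof}

\section{Probabilities of Implied Clauses}\label{sec:implied}

Fix the constants $g=(320k)^2$ and $w=(k-2)g+2$. This section proves the following estimate.

\begin{proposition}\label{prop:main}
Uniformly over central types with $\lambda_d>L/2$,
\begin{equation}\label{eq:crude}
 \EE\,\omega^*\le C\exp\bigl(-(1-1/g)\min(\lambda_d,L^3/2)\bigr).
\end{equation}
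If moreover $\ell=0$ and $\lambda_d\le8kL$, then $\EE\,\omega^*\sim(1-\rho)^{3/2}e^{-\nu}e^{-\lambda_d}$.
\end{proposition}

\subsection{Uniformly Random Solutions}\label{sec:uniform}

Fix a regular array $B_0$. Let $V_0=V(B_0)$, and let $K_0$ be its space of core solutions. By Lemma~\ref{lem:global}(a), the short solutions form a subspace. Their average weight is half the size of the union $U$ of their supports, so $|U|\le2L^4$. Let $Z$ be the span of the short solutions and, if $k$ is even, of the all-ones vector. Put $\bar K=K_0/Z$. Every element of $K_0\setminus Z$ is balanced.

Call a vector on the variables of $B_0$ \emph{admissible} if it avoids $U$, the free variables and all their ancestors, and if its weight is even when $k$ is even. This excludes $O(L^8)$ variables. A core solution $x$ extends to a solution of $B_0$ once the free variables are given values. For admissible $z$, the product $\langle z,x\rangle$ depends only on the class of $x$ in $\bar K$. It vanishes on all of $\bar K$ exactly when $z\in V_0$.

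A word is \emph{generic} if it is admissible and consists of $k$ plain variables at mutual distances more than $2R$. The set $\GG$ of generic words has size $(1-O(n^{-1/3}))n^k/k!$. By Lemma~\ref{lem:growth}(b), generic words are nonzero and pairwise distinct modulo $V_0$.

In the \emph{uniform model of dimension $\delta$} we draw $\delta$ independent uniform elements of $\bar K$. An admissible vector is \emph{killed} if it is orthogonal to all of them. Put $q=2^\delta$ and $\lambda=n^k/(k!\,q)$. Let $X$ be the rank modulo $V_0$ of the set of killed generic words.

\begin{lemma}\label{lem:void}
In the uniform model the following hold, uniformly in $B_0$.
\begin{itemize}
\item[(a)] If $\lambda\le L^3$, then $\PP(X=0)\sim e^{-\lambda}$.
\item[(b)] For $0<\theta\le1/2$, we have $\EE\,\theta^X\le3\exp\bigl(-(1-\theta)\min(\lambda,L^3/2)\bigr)$.
\item[(c)] If $\lambda\le L^3$, $B_0$ is tame, and $z\notin V_0$ is admissible of weight $O(1)$, then $\PP(z\text{ killed},\,X=0)\le2e^{-\lambda}/q$.
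\end{itemize}
\end{lemma}

\begin{proof}
We combine Whitney's broken circuit expansion~\cite{Whitney} with an induction modelled on the proof of the local lemma~\cite{EL}. Assume $\lambda\le L^3$ and put $r=\lceil L^4\rceil$. For $\cA\subset\GG$, let $p(\cA)$ be the probability that no word of $\cA$ is killed.

Let $I$ be a set of at most $r$ admissible vectors of weight $O(1)$, supported on tame variables and independent modulo $V_0$. Let $\cA^I$ consist of the words of $\cA$ at distance more than $R$ from all vectors of $I$. Then $|\cA\setminus\cA^I|/q\le n^{-1+o(1)}$. By Lemma~\ref{lem:growth}(a), if $J\subset\cA^I$ is independent modulo $V_0$ and $|J|\le r$, then $I\cup J$ is independent too. It is therefore killed with probability $q^{-|I|-|J|}$.

Order $\cA^I$. A broken circuit is a minimal dependent set modulo $V_0$ with its least element removed. Let $\mathcal N$ be the family of subsets of $\cA^I$ containing no broken circuit; they are independent. The set $S$ of killed words of $\cA^I$ contains every word of $\cA^I$ in its span modulo $V_0$. So, if $S\ne\emptyset$, adding or removing its least element is an involution on the members of $\mathcal N$ inside $S$. Hence
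\[
 \mathbf 1_{S=\emptyset}=\sum_{J\in\mathcal N,\ J\subset S}(-1)^{|J|}.
\]
Restrict this sum to $|J|<r$. Nothing changes if $S$ has rank less than $r$. Otherwise every remaining $J$ lies in an independent $r$-subset of $S$, so the error is at most $2^r$ times the number of these subsets. Multiply by the indicator that $I$ is killed and take expectations. Compare with the same computation without this indicator. Since $(2\lambda)^r/r!=O(e^{-L^4})$, we obtain
\begin{equation}\label{eq:indep}
 \PP(I\text{ killed},\,S=\emptyset)=q^{-|I|}\bigl(p(\cA^I)+O(e^{-L^4})\bigr).
\end{equation}

We now prove by induction on $|\cA|$ that, for $u\in\GG\setminus\cA$,
\begin{equation}\label{eq:step}
 p(\cA)-p(\cA\cup\{u\})=\bigl(1+O(n^{-1/2})\bigr)\,p(\cA)/q .
\end{equation}
From the induction hypothesis we use only that each earlier step multiplies $p$ by at least $1-2/q$. This gives $p(\cA)\ge e^{-3\lambda}$ and $p(\cA^I)=(1+O(n^{-1/2}))p(\cA)$. So the right side of~\eqref{eq:indep} is $(1+O(n^{-1/2}))q^{-|I|}p(\cA)$.

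The left side of~\eqref{eq:step} is the probability that $u$ is killed and no word of $\cA$ is. It is at most~\eqref{eq:indep} for $I=\{u\}$. It is at least the same quantity minus the sum of~\eqref{eq:indep} for $I=\{u,u'\}$ over $u'\in\cA\setminus\cA^{\{u\}}$. This sum is at most $n^{-1+o(1)}p(\cA)/q$. That proves~\eqref{eq:step}, and multiplying the steps gives (a). Taking $I=\{z\}$ in~\eqref{eq:indep} gives (c).

If $X=j\le r$, some $j$ killed generic words form a basis $I$ of the killed set, and then no word of $\GG^I$ is killed. Hence $\PP(X=j)\le2e^{-\lambda}\lambda^j/j!$, and $\EE\,\theta^X\le2e^{-(1-\theta)\lambda}+\theta^r$. This proves (b) for $\lambda\le L^3$. For larger $\lambda$, draw more elements until $L^3/2<\lambda\le L^3$. This can only decrease $X$.
\end{proof}

\subsection{Chains of Clauses}

A \emph{chain} is a sequence of $g$ distinct core rows together with $g-1$ \emph{inner} variables. The $i$th inner variable fills the last slot of row $i$, the first slot of row $i+1$, and no other slot of the array. The other $w$ slots of the chain are its \emph{ends}. Eliminating the inner variables turns the chain into one equation: the sum of the values at its ends is zero. The reduction is analogous to Wright's contraction of paths~\cite{Wright}. Adding a few random equations to regularize a solution space is a device from~\cite{CEGHR,CGHLMR}; here the equations are found inside the array.

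Fix a central type $(N,d,\ell)$. In the \emph{planted model}, we first draw a random array $B_0$ on $n-(g-1)D$ variables, of type $(N-(g-1)D,\,d+D,\,\ell)$. We then attach $D$ chains with new inner variables, filling their ends with independent uniform core variables of $B_0$. Finally we relabel the variables and reorder the core rows at random. The result $B$ has type $(N,d,\ell)$, and it is acyclic exactly when $B_0$ is.

\begin{lemma}\label{lem:planted}
The planted law has density $1+o(1)$ with respect to the random array of type $(N,d,\ell)$, uniformly on an event that holds w.o.p.\ under both laws.
\end{lemma}

\begin{proof}
Call a tuple of chains with disjoint rows \emph{removable} if, after deleting their rows and inner variables, every other core variable keeps at least two core slots. The density is $Y/\EE Y$, where $Y$ counts the removable $D$-tuples. Let $\Gamma$ count the removable single chains.

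Condition on slot counts as in Lemma~\ref{lem:local}. Up to errors $O(n^{-2/5})$, a core slot holds a variable of degree at least $3$ with probability $y$, and a variable of degree $2$ that is not an argument with probability $(1-y)e^{-\rho}$. So $\Gamma$ has conditional mean $\kappa n+O(n^{3/5})$, where
\[
 \kappa=y^{w+1}\bigl((1-y)e^{-\rho}/k\bigr)^{g-1}>0 .
\]
A row lies in at most $g$ chains, so a transposition changes $\Gamma$ by $O(1)$. Thus w.o.p.\ $\Gamma=\kappa n+O(n^{2/3})$ and every variable has $O(D)$ slots. The same event holds w.o.p.\ in the planted model, since it does for $B_0$ and attaching the chains changes $\Gamma$ by $O(D^2)$.

Removable chains with no common variable form a removable tuple. On the event above we therefore have $(\Gamma-O(D^2))^D\le Y\le\Gamma^D$, so $Y\sim(\kappa n)^D$. The density is thus asymptotically constant on an event of probability $1-o(1)$ under both laws, and the constant must tend to $1$.
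\end{proof}

\subsection{The Expected Weight}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:planted} we may work in the planted model. Up to an error $O(e^{-L^3})$, only regular independent arrays $B_0$ contribute. Fix one, and use the notation of Section~\ref{sec:uniform}. Then $\dim K_0=d+D$, and $2^d\le n^k$ because $\lambda_d>L/2$.

The chains define a linear map $H:K_0\to\FF^D$, and $B$ is independent exactly when $H$ is onto. Call this event $\mathcal I$. Let $K$ be the image of $\ker H$ in $\bar K$. An admissible vector lies in $V(B)$ exactly when it is orthogonal to $K$. Accordingly, $X$ now denotes the rank modulo $V_0$ of the generic words in $V(B)$.

\paragraph{A bound on the weight.}
On $\mathcal I$, take $X$ generic words of $V(B)$ that are independent modulo $V_0$, and expand them in the rows of $B$. Each expansion uses all the rows of a chain or none, since the inner variables cancel. The resulting $X\times D$ matrix has a nonzero minor on some $X$ chains. Exchanging the $X$ words for one row from each of these chains gives a basis, for any choice of the rows. Hence
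\begin{equation}\label{eq:weight}
 \omega(B)\le g^{-X}.
\end{equation}

\paragraph{Comparison with the uniform model.}
Condition on which ends fall in $U$ and on their values. This fixes $H$ on $Z$; note that $w$ is even when $k$ is. Let $a=\dim Z-\varepsilon$ and $b=\dim H(Z)\le a$. On $\mathcal I$, the space $K$ has codimension $D-b$ in $\bar K$, so its dimension is
\[
 \delta=d-\varepsilon-(a-b).
\]
Let $J\subset\bar K$ be a subspace of dimension $\delta$, lifted linearly to $K_0$. For $x\in J\setminus\{0\}$, the average of $(-1)^{x_v}$ over core variables outside $U$ has absolute value at most $\beta=2n^{-1/4}$. By Fourier inversion, a chain with $i$ ends still random induces any given linear form on $J$ with probability within $\beta^i$ of $2^{-\delta}$.

The event $K=J$ forces $H(J)\subset H(Z)$, which allows $2^{b\delta}$ restrictions of $H$ to $J$. If chain $j$ has $i_j$ random ends, it follows that
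\begin{equation}\label{eq:compare}
 \PP(\mathcal I,\,K=J)\le\Xi\,2^{-\delta(D-b)},\qquad\Xi=\prod_{j\le D}(1+n^k\beta^{i_j}).
\end{equation}
In the uniform model of dimension $\delta$, the drawn elements span $J$ with probability
\begin{equation}\label{eq:span}
 2^{-\delta(D-b)}\prod_{i=1}^\delta(1-2^{-i})\ge\tfrac14\,2^{-\delta(D-b)} .
\end{equation}
So on $\mathcal I$ the law of $K$ is at most $4\Xi$ times the law of that span. Averaging over the conditioning gives $\EE\,\beta^{i_j}\le(3n^{-1/4})^w\le n^{-20k}$, so $\EE(\Xi-1)=O(1/n)$. Since $\delta\le d-\varepsilon$, Lemma~\ref{lem:void}(b) yields, for $0<\theta\le1/2$,
\begin{equation}\label{eq:theta}
 \EE[\theta^X;\mathcal I\mid B_0]\le C\exp\bigl(-(1-\theta)\min(\lambda_d,L^3/2)\bigr).
\end{equation}
Together with~\eqref{eq:weight}, this proves~\eqref{eq:crude}.

\paragraph{Arrays that are not clean.}
From now on $\ell=0$ and $L/2<\lambda\le8kL$, where $\lambda=\lambda_d$. By the choice of $g$,
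\begin{equation}\label{eq:g}
 e^{\lambda/g}\le e^{\lambda/\sqrt g}\le n^{1/40}.
\end{equation}
By Lemma~\ref{lem:local} and~\eqref{eq:theta}, the arrays $B_0$ that are not tame contribute $o(e^{-\lambda})$.

Suppose that $a\ge1$. If no end falls in $U$, then $b=0$ and $\delta\le d-\varepsilon-1$. The opposite event $\mathcal U$ satisfies $\EE[\Xi;\mathcal U]\le\PP(\mathcal U)+\EE(\Xi-1)=O(n^{-1/2})$. So these arrays contribute at most
\[
 Ce^{-2(1-1/g)\lambda}+Cn^{-1/2}e^{-(1-1/g)\lambda}=o(e^{-\lambda}).
\]
We may therefore assume that $B_0$ is clean. Then $U=\emptyset$, $a=b=0$ and $\delta=d-\varepsilon$. The remaining estimates are conditional on $B_0$ and uniform in it.

\paragraph{The case $X\ge1$.}
By Fourier inversion on $\bar K$, the sum of $t\ge1$ given chains is congruent modulo $V_0$ to a given generic word with probability at most $2^{-D}+\beta^{wt}$. So some generic word is congruent to a sum of at most $D/3$ chains with probability at most
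\[
 n^k\sum_{1\le t\le D/3}\binom Dt\bigl(2^{-D}+\beta^{wt}\bigr)=O(n^{-10k})=o(e^{-\lambda}).
\]
Outside this event, a generic word of $V(B)$ can be exchanged for any one of at least $D/3$ rows. So $X\ge1$ implies
\[
 \omega(B)\le\min(3/D,\,g^{-X})\le(3/D)^{1/2}g^{-X/2}.
\]
By~\eqref{eq:theta} with $\theta=g^{-1/2}$, and by~\eqref{eq:g}, we get $\EE[\omega(B);X\ge1]=o(e^{-\lambda})$.

\paragraph{The probability that $X=0$.}
Let $J\subset\bar K$ have dimension $\delta$. All the chains vanish on $J$ with probability $(1+o(1))2^{-\delta D}$. Given this, they are independent random linear forms on the $D$-dimensional space $\bar K/J$, whose nontrivial Fourier coefficients are $O(n^k\beta^w)$. Each lies in a given subspace of codimension $i$ with probability $2^{-i}+O(n^k\beta^w)$. So they are linearly independent with probability $(1+o(1))\prod_{i\ge1}(1-2^{-i})$.

As $\delta\to\infty$, this shows that $\PP(\mathcal I,K=J)$ is asymptotic to the left side of~\eqref{eq:span}, uniformly in $J$. In the uniform model the drawn elements are linearly dependent with probability $O(2^{-D})$. Lemma~\ref{lem:void}(a) thus shows that the event $\mathcal C=\mathcal I\cap\{X=0\}$ has probability $(1+o(1))e^{-\lambda}$.

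\paragraph{The other words.}
Suppose we prescribe the values of at most $w/2$ ends in each chain. Then~\eqref{eq:compare} still holds, with $\Xi\le2$. Under any such conditioning, Lemma~\ref{lem:void} gives
\begin{equation}\label{eq:cond}
 \PP(\mathcal C)=O(e^{-\lambda}),\qquad\PP(\mathcal C,\,z\in V(B))=O(e^{-\lambda}2^{-\delta})
\end{equation}
for every admissible $z\notin V_0$ of bounded weight.

Say that the chains are \emph{spread} if their ends hold plain variables at mutual distances more than $2R$ in $B_0$. A given pair of ends violates this with probability $O(n^{-1/3})$. By~\eqref{eq:cond}, the probability that $\mathcal C$ holds and the chains are not spread is $O(D^2n^{-1/3}e^{-\lambda})=o(e^{-\lambda})$.

Let $u$ be one of the $O(n^{k-1/3})$ non-generic words on the $n$ variables. In each chain, exactly two sets of rows cancel the inner variables of $u$ in that chain, and they are complementary. Choose one with at most $w/2$ ends; it is empty if $u$ has no inner variable there. Adding the chosen rows to $u$ gives an admissible vector $z$ of bounded weight, determined by the ends of these rows. We have $u\in V(B)$ exactly when $z\in V(B)$. By~\eqref{eq:cond}, the probability that $\mathcal C$ holds and $z\in V(B)\setminus V_0$ for some $u$ is $O(\lambda n^{-1/3}e^{-\lambda})=o(e^{-\lambda})$.

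It remains to consider $z\in V_0$ when the chains are spread. If $u$ has no inner variable, then $u=z\in V_0$. Otherwise, let $u$ have $i\ge1$ inner variables, let $u^\circ$ be the rest of $u$, and let the $t\ge1$ chosen rows have $j$ ends. By Lemma~\ref{lem:growth}(b), each of these ends either belongs to $u^\circ$ or has two variables of $u^\circ$ within distance $R$. Hence $j\le|u^\circ|\le k-i$, and $j=|u^\circ|$ only if $u^\circ$ is the set of these ends. The chosen rows form paths, so their sum has weight $i+j\ge(k-2)t+2$. This forces $t=1$ and $j=|u^\circ|$. So $u$ is the word of a chain row.

\paragraph{Conclusion.}
On $\mathcal C$, apart from an event of probability $o(e^{-\lambda})$, the chains are spread and
\begin{equation}\label{eq:words}
 \text{the words in $V(B)$ are those in $V_0$ and those of the chain rows.}
\end{equation}
The chain rows then have weight $k$ and belong to every basis of words, so $\omega(B)=\omega(B_0)$. Thus $\EE[\omega(B)\mid B_0]=(\omega(B_0)+o(1))e^{-\lambda}$ for clean $B_0$. Lemma~\ref{lem:cycles} completes the proof.
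\end{proof}

\section{Explicit Counts and Probabilities}\label{sec:explicit}

\subsection{The Number of Functions}

\begin{proof}[Proof of Theorem~\ref{th:count}]
A term with $\lambda_d=\Theta(L)$ shows that $W\ge e^{-CL^2}$. By Proposition~\ref{prop:central}, the non-central types are therefore negligible. Measure the contributions of the central types to~\eqref{eq:sum} in units of $\Theta_n/((1-\rho)\sqrt{2\pi yn})$. There are three ranges of $d$.
\begin{itemize}
\item $\lambda_d\le L/2$. Let $d_1$ be the least such $d$. Then $\lambda_{d_1-1}\le L$, so $W\ge\xi^{d_1-1}/n$. Using only $\omega\le1$, the range contributes $O(\xi^{d_1})=O(n\xi W)=o(W)$.
\item $\lambda_d>8kL$. By~\eqref{eq:crude}, each $d$ contributes $O(\xi^de^{-3\lambda_d/4}+e^{-L^3/4})$. We have $\xi^de^{-3\lambda_d/4}=W_{d+1}e^{-\lambda_d/4}/\xi=O(W_{d+1}/n)$, so the total is $o(W)$.
\item $L/2<\lambda_d\le8kL$. By~\eqref{eq:crude} and~\eqref{eq:g}, the types with $\ell\ge1$ contribute $O(n^{-1+1/40}W_d)$. By Proposition~\ref{prop:main}, those with $\ell=0$ contribute $(1+o(1))(1-\rho)^{3/2}e^{-\nu}W_d$.
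\end{itemize}
The same bounds show that the terms $W_d$ in the first two ranges sum to $o(W)$. The theorem follows.
\end{proof}

\subsection{A Typical Function}

\begin{proof}[Proof of Theorem~\ref{th:typical}]
Draw $B$ with probability proportional to its term in~\eqref{eq:sum}. Then $V(B)$ has the law of the flat of $f$, and $d(f)=d+\ell$. The previous proof shows that $\ell=0$ with probability $1-o(1)$, and that the law of $d$ is within $o(1)$ of $(W_d/W)$ in total variation. Moreover
\[
 W_{d+1}/W_d=\xi e^{\lambda_d/2},\qquad W_{d-1}/W_d=\xi^{-1}e^{-\lambda_d},\qquad\xi=\Theta(n^{1-k}).
\]
So for each $\delta>0$, the terms with $\lambda_d/((k-1)L)\notin[1-\delta,2+\delta]$ sum to $o(W)$. For small $\delta$ at most two values of $d$ remain. This proves the first part.

In the proof of Proposition~\ref{prop:main}, all but a fraction $o(1)$ of the weight comes from arrays for which $B_0$ is clean and has no $1$-cycle, the chains are spread, and~\eqref{eq:words} holds. The nonzero words of $V(B)$ are then the $n-d$ words of the rows and those listed in Lemma~\ref{lem:growth}(c) for $B_0$. All have weight $k$. The weighted law of $B_0$ has bounded density with respect to its original law on clean arrays. So the Poisson limits of Lemma~\ref{lem:cycles} bound the number of listed words in probability. Finally, the nonzero words of $V(B)$ correspond to the non-tautological clauses implied by $f$, up to equivalence.
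\end{proof}

\begin{coroll}
Fix $k\ge3$.
\begin{enumerate}
\item Theorems~\ref{th:count} and~\ref{th:typical} also hold when each clause must have $k$ distinct variables.
\item For almost every $f\in\xx_{n,k}$, a shortest expression has $n-k\log_2n+\log_2\log n+O(1)$ clauses.
\item Let $k\ge5$, let $p_1=k!/(2n^k)$, and let $p_0$ be the proportion of tautological clauses, which is $0$ for odd $k$. Almost every $f\in\xx_{n,k}$ satisfies, for all $m$,
\[
 \proba(f)=m!\,[z^m]\;e^{p_0z}\bigl(e^{p_1z}-1\bigr)^{n-d(f)} .
\]
\end{enumerate}
\end{coroll}

\begin{proof}
By Theorem~\ref{th:typical}, almost every function of $\xx_{n,k}$ is computed by clauses with distinct variables. A shortest expression has $n-d(f)$ clauses. For $k\ge5$, an expression computes a typical $f$ exactly when it contains each of the $n-d(f)$ implied equations, and otherwise only tautologies. Each of these equations is expressed by $k!\,2^{k-1}$ of the $(2n)^k$ clauses.
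\end{proof}

\begin{coroll}
For fixed $k\ge3$, the number of binary linear codes of length $n$ that have a parity-check matrix with all rows of weight $k$ is asymptotic to
\[
 e^{-\nu}\sqrt{\frac{1-\rho}{2\pi yn}}\;2^{-n}\Theta_n\sum_{d\ge0}2^dW_d .
\]
\end{coroll}

\begin{proof}
To count flats, omit the factor $2^{|B|}$ from~\eqref{eq:sum}. This replaces $\Theta_n$ by $2^{-n}\Theta_n$ and $\xi$ by $2\xi$, and changes only constants in the error bounds. As in Theorem~\ref{th:typical}, almost all flats are spanned by words of weight $k$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For $k=2$, a function has $2^j$ satisfying assignments when its multigraph has $j$ connected components~\cite{PGGK}. For fixed $k\ge3$ the mechanism is different. A typical function is described by a core on about $yn$ variables, whose values determine all the others. The core has $k\log_2n-\log_2\log n+O(1)$ fewer equations than variables, and this deficit is set by the clauses implied by accident. Short cycles affect only the constant factor.

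Several questions remain. Our estimates are not uniform in $k$, and because the chains are long they give no useful bound for moderate $n$. We count the functions with exactly $2^d$ satisfying assignments asymptotically only for the dominant values of $d$; for larger values, free variables must be taken into account. Over larger finite fields, Lemma~\ref{lem:ineq} would need a substitute.

\begin{thebibliography}{99}

\bibitem{Allen} P.~Allen. Almost every 2-SAT function is unate. \emph{Israel J. Math.} 161, 2007.

\bibitem{BDLMZ} J.~Balogh, D.~Dong, B.~Lidick\'y, N.~Mani and Y.~Zhao. Nearly all $k$-SAT functions are unate. \emph{Proc. STOC}, 2023.

\bibitem{Bol} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.} 1, 1980.

\bibitem{BBL} B.~Bollob\'as, G.~Brightwell and I.~Leader. The number of 2-SAT functions. \emph{Israel J. Math.} 133, 2003.

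\bibitem{CEGHR} A.~Coja-Oghlan, A.~Erg\"ur, P.~Gao, S.~Hetterich and M.~Rolvien. The rank of sparse random matrices. arXiv:1906.05757.

\bibitem{CGHLMR} A.~Coja-Oghlan, P.~Gao, M.~Hahn-Klimroth, J.~Lee, N.~M\"uller and M.~Rolvien. The full rank condition for sparse random matrices. arXiv:2112.14090.

\bibitem{DMZ} D.~Dong, N.~Mani and Y.~Zhao. Enumerating $k$-SAT functions. arXiv:2107.09233.

\bibitem{Dowling} T.~A.~Dowling. Codes, packings and the critical problem. \emph{Atti del Convegno di Geometria Combinatoria e sue Applicazioni}, Perugia, 1971.

\bibitem{DM} O.~Dubois and J.~Mandler. The 3-XORSAT threshold. \emph{C. R. Math.} 335, 963--966, 2002.

\bibitem{EL} P.~Erd\H{o}s and L.~Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, North-Holland, 1975.

\bibitem{IK} L.~Ilinca and J.~Kahn. The number of 3-SAT functions. arXiv:1005.2861.

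\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{PGGK} \'E.~de Panafieu, D.~Gardy, B.~Gittenberger and M.~Kuba. 2-Xor revisited: satisfiability and probabilities of functions. arXiv:1511.07813.

\bibitem{PS} B.~Pittel and G.~Sorkin. The satisfiability threshold for $k$-XORSAT. \emph{Combin. Probab. Comput.} 25, 2016.

\bibitem{Rav} A.~Ravagnani. Whitney numbers of combinatorial geometries and higher-weight Dowling lattices. arXiv:1909.10249.

\bibitem{Whitney} H.~Whitney. A logical expansion in mathematics. \emph{Bull. Amer. Math. Soc.} 38, 1932.

\bibitem{Wright} E.~M.~Wright. The number of connected sparsely edged graphs. \emph{J. Graph Theory} 1, 317--330, 1977.

\end{thebibliography}

\end{document}
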